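# Nearly Tight Worst-Case Surrogation of Scrambling Quantum Cost Landscapes

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical surrogates of variational quantum algorithms expand the cost around a Clifford circuit. The worst-case guarantee of Meyer, Scala, Tacchino and Lucchi needs an expansion order of about $e\|\theta\|_1$. We determine, up to logarithmic factors, how far this order can be lowered for *scrambling ansätze*. These are polynomial-size circuits on $N$ qubits in which layers of at most $N/2$ rotations alternate with uniformly random Clifford operators.

For almost every such circuit, order $\tilde{\mathcal O}(1+\|\theta\|_2^2/N)$ gives inverse-polynomial accuracy simultaneously at all $\theta$ with $\|\theta\|_2\le N/\operatorname{polylog}N$. Conversely, if there are at least $R^2$ parameters, the ball of radius $R$ contains every circuit with up to $\Theta(R^2/N)$ Pauli rotations. This gives a matching unconditional lower bound for surrogates that are sums of product functions, and conditional lower bounds for all classical algorithms. Finally, for a Pauli observable we find the landscape produced by the Linear Clifford Encoder. On the region $\|\theta\|_\infty\le\pi/4$, $\|\theta\|_2\le N/\operatorname{polylog}N$, it is one sine times a product of cosines, up to a uniformly negligible error.

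## I. Introduction

Variational Quantum Algorithms (VQAs) are useful only where their cost landscapes are both trainable and hard to simulate, and there is evidence that these requirements conflict [2]. Neighborhoods of Clifford circuits are a natural place to test this. Meyer et al. [1] introduced the *Linear Clifford Encoder (LCE)*, which creates a constant gradient at a Clifford point, and a Taylor surrogate with worst-case truncation threshold about $e\|\theta\|_1$. They conjectured a *transition patch*, of width slightly above $D^{-1/2}$ for $D$ parameters, where gradients decay polynomially while simulation is super-polynomial.

Their lower bound counts the terms of one expansion, so it leaves the true worst-case cost open. Some ansätze are hard on all patches of width $D^{-r}$ with $r<1$ [3]. Average-case guarantees [4, 5] do not settle the matter for a typical ansatz, because an optimizer chooses its parameters after the circuit is fixed and looks for exceptional points.

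This work treats a typical circuit with adversarial parameters. For scrambling ansätze, we prove that the truncation threshold is governed by $\|\theta\|_2^2/N$. In effect, **$N$ parameters of constant size buy the power of one freely placed rotation**, up to logarithmic factors. For example, with $D=N^{3/2}$ the entire landscape can be evaluated in time $\exp(\tilde{\mathcal O}(\sqrt N))$, although a general point has far more non-Clifford gates than qubits. An embedding theorem shows that this exponent is nearly optimal.

The same bound limits what the LCE can achieve. For a scrambling ansatz and a Pauli observable, the encoded cost has a closed form throughout the conjectured transition patch, up to a negligible error.

Sec. II fixes the model, Sec. III states the results, and Sec. IV discusses their limits. Appendix A compares them with earlier work. Appendices B–D contain the proofs.

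## II. Preliminaries

Throughout, $D\le N^a$ for a fixed $a\ge1$, and $N$ is sufficiently large. Constants depend only on $a$. The notation $\tilde{\mathcal O}$ hides powers of $\log N$.

### A. Scrambling Ansätze

As in Ref. [1], let
$$U(\theta)=R_{V_D}(\theta_D)W_D\cdots R_{V_1}(\theta_1)W_1,\qquad R_V(\vartheta)=e^{-i\vartheta V/2},$$
with single-qubit Pauli operators $V_k$ and Clifford operators $W_k$.

**Definition 1 (Scrambling Ansatz).** The indices $1,\dots,D$ are divided into consecutive layers, each with between $1$ and $N/2$ rotations on distinct qubits. If $k$ opens a layer, $W_k$ is an independent, uniformly random $N$-qubit Clifford operator. Otherwise $W_k=I$.

With layers of size one, every $W_k$ is uniformly random. For $H=\sum_{i\in\mathcal I}h_iP_i$ with non-identity Pauli strings $P_i$, the cost is $C(\theta)=\langle0|U(\theta)^\dagger HU(\theta)|0\rangle$. All probabilities below refer to the choice of the $W_k$. The parameters are never random.

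### B. Classical Path Surrogates

Write $\theta=\xi+\phi$, where $\xi$ is the nearest point of $(\frac\pi2\mathbb Z)^D$, with ties broken toward zero. The points sharing one $\xi$ form a *cell*. Set
$$A_k=R_{V_k}(\xi_k)W_k\cdots R_{V_1}(\xi_1)W_1,\qquad G_k=A_k^\dagger V_kA_k .$$
The *generators* $G_k$ are signed Pauli strings depending on $\xi$. For every $\phi$,
$$U(\xi+\phi)=U(\xi)\,e^{-i\phi_DG_D/2}\cdots e^{-i\phi_1G_1/2}.\tag{1}$$
Conjugation by the $k$-th factor is $\mathcal E_k(\cos\phi_k,\sin\phi_k)$, where
$$\mathcal E_k(c,s)=\tfrac{1+c}2\,\mathrm{id}+\tfrac{1-c}2\,\mathcal G_k+s\,\mathcal J_k,\qquad \mathcal G_k(\rho)=G_k\rho G_k,\qquad \mathcal J_k(\rho)=-\tfrac i2[G_k,\rho].\tag{2}$$

The *path surrogate* $S_m(\theta)$ keeps the terms of the cost with fewer than $m$ factors $\mathcal J_k$. This is the Clifford perturbation expansion of Refs. [4, 6].

To evaluate it, fix a Pauli term $P$ and the set $\Sigma$ of positions carrying $\mathcal J_k$. Propagate $U(\xi)^\dagger PU(\xi)$ from $k=D$ down to $1$, and call the current string $P'$.

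- If $P'$ commutes with $G_k$, it is unchanged for $k\notin\Sigma$ and annihilated for $k\in\Sigma$.
- If it anticommutes, it becomes $\cos\phi_k\,P'$ for $k\notin\Sigma$ and $\sin\phi_k\,iG_kP'$ for $k\in\Sigma$.

We call this the *path* $\Sigma$. A surviving path ends in a non-identity string, whose expectation is taken in the input state. On each cell, $S_m$ is therefore a sum of at most $|\mathcal I|(D+1)^m$ products of sines and cosines, each computable in polynomial time.

### C. The Linear Clifford Encoder

An encoder replaces $U(\theta)$ by $\tilde QU(\theta)Q$ for Clifford operators $Q,\tilde Q$. We write $\tilde C$ and $\tilde S_m$ for the resulting cost and surrogate. For a Pauli string $P$ and a direction $k$, the LCE constructed in Appendix F of Ref. [1] has two properties, where generators are taken at $\xi=0$:

1. $\tilde Q$ does not depend on $W_1$, and $P_0=U(0)^\dagger\tilde Q^\dagger P\tilde QU(0)$ anticommutes with $G_k$.
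2. $Q$ is a product of single-qubit Cliffords determined by the string $iG_kP_0$, and $Q|0\rangle$ is an eigenvector of that string.

## III. Theoretical Results

We first bound the truncation error on the whole landscape, then show that the bound is nearly optimal, and finally apply it to the LCE.

### A. Worst-Case Truncation Threshold

**Theorem 1.** There are constants $K,\gamma>0$ such that a scrambling ansatz has the following property with probability at least $1-2^{-N}$. For all $\theta\in\mathbb R^D$ and all $1\le m\le\gamma N/\log N$,
$$|\tilde C(\theta)-\tilde S_m(\theta)|\le K\,\|h\|_1\exp\!\Big(K\,\frac{\|\theta\|_2^2\log^2N}{N}-\frac m{11}\Big).\tag{3}$$
This holds simultaneously for every observable $H$, every Clifford $\tilde Q$, and every product $Q$ of single-qubit Cliffords.

The theorem covers the unencoded cost and every instance of the LCE. It is proved in Appendix B, along the following lines.

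Dropping $\mathcal J_k$ from Eq. (2) turns a rotation into a random Pauli error. This changes the cost negligibly unless $G_k$ lies in an exponentially rare set. Arranging such a coincidence takes $\Omega(N)$ bits of freedom, whereas an angle supplies only $\mathcal O(\log N)$ useful bits. Thus, as rotations are removed one at a time, only a fraction $\tilde{\mathcal O}(1/N)$ of the removals can matter. An angle-doubling identity handles these at a price quadratic in their angles.

**Corollary 1.** On the event of Theorem 1, for every $\theta$ and $\varepsilon\in(0,1)$, the value $\tilde C(\theta)$ can be computed to error $\varepsilon\|h\|_1$ with $|\mathcal I|\,N^{\mathcal O(m_*)}$ arithmetic operations, where
$$m_*=1+\log\frac1\varepsilon+\frac{\|\theta\|_2^2\log^2N}N .$$
For inverse-polynomial $\varepsilon$, every point of $[-\pi,\pi]^D$ therefore costs at most $|\mathcal I|\exp(\mathcal O((1+D/N)\log^3N))$.

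Indeed, Eq. (3) requires an order $m=\mathcal O(m_*)$. If this exceeds $\gamma N/\log N$, state-vector simulation already meets the stated bound.

### B. Phase Transition in Computational Complexity

The next theorem, proved in Appendix C, shows that $\mathcal O(N)$ parameters suffice to place one rotation freely. Every circuit of Clifford gates and $T$ Pauli rotations, measured in a Pauli observable, has a cost of the form
$$f(y)=\langle0|M(y)^\dagger B_0M(y)|0\rangle,\qquad M(y)=e^{-iy_TB_T/2}\cdots e^{-iy_1B_1/2},\tag{4}$$
with signed non-identity Pauli strings $B_0,\dots,B_T$.

**Theorem 2.** A scrambling ansatz has the following property with probability at least $1-2^{-N}$. Let $H=P$ be any non-identity Pauli string, and let $f$ be any function of the form (4) with $26N(T+1)\le D$. Then there are indices $k_1<\dots<k_T$, signs $\varsigma_0,\dots,\varsigma_T$, and a point $\xi\in\{0,\frac\pi2\}^D$ vanishing at those indices, such that
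$$C\Big(\xi+\sum_{t=1}^T\varsigma_ty_te_{k_t}\Big)=\varsigma_0f(y)\qquad\text{for all }y\in[-\pi,\pi]^T.$$
All these points satisfy $\|\theta\|_2^2\le64N(T+1)$.

**Corollary 2.** Fix an ansatz with the property of Theorem 2, a non-identity Pauli observable, and a radius $R$ with $R^2\le D$.

**(i)** Suppose $n=\min\{\lfloor R^2/(600N)\rfloor,N-1\}\ge1$. There is a cell such that any function $\sum_{j=1}^r\prod_{k=1}^Df_{j,k}(\theta_k)$ approximating $C$ within $1/2$ on the part of that cell with $\|\theta\|_2\le R$ has
$$r\ge\tfrac34\,2^n .$$

For the remaining parts, take such an ansatz for every large $N$, with $R^2=N^{1+\alpha}$ and fixed $0<\alpha<1$. Consider Boolean circuits that approximate $C$ at the points of $(\frac\pi4\mathbb Z)^D$ in the ball of radius $R$.

**(ii)** Polynomial size and error $1/4$ would imply $\mathsf{BQP}\subseteq\mathsf{P/poly}$.

**(iii)** Size $2^{N^{\alpha'}}$ with fixed $\alpha'<\alpha$ and error $2^{-N^\alpha}$ would refute the non-uniform Exponential Time Hypothesis [7].

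Part (i) is unconditional. It applies to Taylor polynomials, Fourier series and Pauli path sums, however their terms are selected. Combined with Theorem 1, it shows that the number of product terms needed on the hardest cell is
$$\exp\big(\tilde\Theta(R^2/N)\big)\qquad\text{for}\quad 600N\le R^2\le\min\{D,\,N^2/\operatorname{polylog}N\}.$$
Part (iii) matches Corollary 1, which reaches the same precision in time $\exp(\mathcal O(N^\alpha\log^3N))$.

### C. The Landscape of the Linear Clifford Encoder

The hard points above lie outside the cell of the origin. Inside that cell, almost nothing happens. For a constant $\gamma'>0$, define
$$\Omega=\big\{\theta:\ \|\theta\|_\infty\le\tfrac\pi4,\ \ \|\theta\|_2\le\gamma'N/\log^{3/2}N\big\}.$$

**Theorem 3.** Fix a non-identity Pauli observable $H=P$ and a direction $k$. For a small enough constant $\gamma'$, a scrambling ansatz satisfies both of the following with probability at least $1-2^{-N/2}$.

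**(i)** Without an encoder, $|C(\theta)|\le e^{-\gamma'N/\log N}$ for all $\theta\in\Omega$.

**(ii)** With the LCE in direction $k$, there are an efficiently computable sign $\varsigma$ and set $\mathcal F\subseteq[D]\setminus\{k\}$ such that
$$\Big|\tilde C(\theta)-\varsigma\sin\theta_k\prod_{j\in\mathcal F}\cos\theta_j\Big|\le e^{-\gamma'N/\log N}\qquad\text{for all }\theta\in\Omega .$$

The same error bounds hold for every first partial derivative.

The proof is in Appendix D. The patch $[-\sigma,\sigma]^D$ with $\sigma=D^{-1/2+\delta}$ lies in $\Omega$ for large $D$ whenever $\delta<\min\{1/2,1/a\}$. There, the encoded cost can be evaluated at every point with $\mathcal O(D)$ operations after polynomial preprocessing. So for these ansätze and observables, the conjectured transition patch is not classically hard at inverse-polynomial precision.

If $D\le\gamma'^2N^2/\log^3N$, then $\Omega$ is the whole cube of half-width $\pi/4$. The half-width cannot be raised to $\pi/2$. For $D\ge26N$, Theorem 2 with $T=0$ gives a point of $\{0,\frac\pi2\}^D$, of norm at most $8\sqrt N$, where $|C|=1$.

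## IV. Conclusion

For scrambling ansätze, the worst-case truncation threshold can be lowered from $e\|\theta\|_1$ to about $\|\theta\|_2^2/N$, and no further, apart from logarithmic factors. Near the origin, the LCE adds a single product term to an otherwise flat landscape.

The results are asymptotic and the constants are large. They use uniformly random Cliffords and layers of at most $N/2$ rotations, so they do not cover the circuits used in the experiments of Ref. [1]. We prove that the embedding in Theorem 2 exists but do not find it efficiently, which is why the complexity assumptions are non-uniform. It remains open to close the logarithmic gap, and to decide whether Theorem 3 holds on the whole cube when $D\gg N^2$.

## Appendix A: Comparing Classical Surrogates

The table compares costs at constant accuracy for one Pauli observable.

| Method | Circuits | Parameters | Cost |
|---|---|---|---|
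| Taylor surrogate [1] | all | all | $D^{\mathcal O(1+\lVert\theta\rVert_1)}$ |
| Stabilizer extent [8] | all | all | $\operatorname{poly}(N)\,e^{\mathcal O(\lVert\theta\rVert_1)}$ |
| Pauli paths [4] | all | all, at width $\mathcal O(1/D)$ | polynomial |
| Pauli paths [4] | all | most, at width $\mathcal O(D^{-1/2})$ | polynomial |
| **This work** | almost all scrambling ansätze | all | $\exp(\tilde{\mathcal O}(1+\lVert\theta\rVert_2^2/N))$ |

The surrogate itself comes from Refs. [4, 6]. Our contribution is the uniform error bound and its converse.

Among works on random Clifford circuits with inserted non-Clifford gates, the closest are Refs. [9, 10]. They disentangle up to about $N$ such gates. Theorem 1 remains nontrivial up to $N^2/\operatorname{polylog}N$ arbitrary rotations. Li [11] proves small-ball estimates for random Pauli rotations, with random angles.

Several ingredients are borrowed. Writing a rotation as a signed mixture of other angles is the idea of probabilistic angle interpolation [12]. Lemma 4 follows the second-moment method for random subproducts of Erdős and Rényi [13], applied to the Pauli anticommutation graph that also appears in Ref. [14]. Exponential-time lower bounds in terms of non-Clifford gate count are due to Refs. [15, 16].

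## Appendix B: Minimal Truncation Threshold

We prove Theorem 1. By linearity it suffices to treat one Pauli term. In Eq. (1), we absorb $\tilde QU(\xi)$ into the observable. We then prove the bound for all $4^N$ resulting strings $P$ and all $6^N$ product stabilizer inputs $\rho$ at once.

### 1. A Generator Rarely Matters

**Lemma 1.** Fix $\xi$ and $k$. Conditionally on $(G_j)_{j\ne k}$, the generator $G_k$ equals any given string, up to sign, with probability at most $2^{-3N/2}$. Consequently, if the operator $A$ is a function of $(G_j)_{j\ne k}$, then for every $\eta>0$,
$$\mathbb P\big(|\operatorname{Tr}(G_kA)|>\eta\ \big|\ (G_j)_{j\neq k}\big)\le2^{-N/2}\,\|A\|_1^2/\eta^2,$$
where $\|\cdot\|_1$ is the trace norm.

*Proof.* Rotations within a layer commute. If $k_0$ opens the layer of $k$, then $G_k=F^\dagger V_kF$ with $F=W_{k_0}A_{k_0-1}$ and $A_0=I$. The operators $F$ of different layers are independent and uniform.

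The Clifford group is transitive on tuples of independent commuting signed strings of a given length. Hence, in a layer of size $b$, the string $G_k$ is conditionally uniform among those that commute with the other $b-1$ generators and are independent of them. Up to sign, there are $2^{2N-b+1}-2^{b-1}\ge2^{3N/2}$ such strings.

Summing $|\operatorname{Tr}(P'A)|^2$ over all unsigned strings $P'$ gives $2^N\operatorname{Tr}(A^\dagger A)\le2^N\|A\|_1^2$. Markov's inequality finishes the proof. ∎

### 2. Letters and Configurations

Let $\mathsf I,\mathsf G,\mathsf J$ be a basis of $\mathbb R^3$. At position $k$ they stand for $\mathrm{id},\mathcal G_k,\mathcal J_k$, each a contraction in trace norm. A *letter* is a vector in $\mathbb R^3$, and a *configuration* $x$ is a sequence of $D$ letters. Let $\Gamma(x)$ be the expectation of $P$ after applying the corresponding maps to $\rho$.

Define $\Phi$ to be the multilinear functional that, on basis configurations, equals $\Gamma$ if at least $m$ letters are $\mathsf J$, and is zero otherwise. Write
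$$[c,s]=\tfrac{1+c}2\mathsf I+\tfrac{1-c}2\mathsf G+s\mathsf J .$$
The truncation error is the value of $\Phi$ at $([\cos\phi_k,\sin\phi_k])_{k\le D}$.

Set $L=\lceil a\log_2N\rceil$, $\Delta=2^{-L}$ and $\eta=2^{-N/16}$, so that $D\Delta\le1$. Call a letter $[c,s]$ *active* if
$$c\in\Delta^2\mathbb Z,\quad s\in\Delta\mathbb Z,\quad 0.7\le c\le1,\quad 0<|s|\le0.72,\quad \sqrt{c^2+s^2}\le1+3\Delta .$$
There are polynomially many active letters. With $r=\sqrt{c^2+s^2}$, the map $\mathcal E_k(c,s)$ is a combination of two unitary conjugations with coefficients $(1\pm r)/2$. Its induced trace norm is therefore at most $1+3\Delta$.

An active letter has *level* $1$ if $|s|>1/4$. It has level $i\in\{2,\dots,L\}$ if $2^{-i-1}<|s|\le2^{-i}$. Its *promotion* is
$$[c,s]^+=\begin{cases}\mathsf J&\text{at level }1,\\ [1-4s^2,\,2s]&\text{at level }i\ge2.\end{cases}$$
In the second case, the promotion is active and has level $i-1$.

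Let $\mathcal K_i$ be the set of configurations whose letters are $\mathsf I$, $\mathsf G$, or active of level at most $i$. Define the *mass*
$$\nu([c,s])=1-c+s^2,\qquad \mu(x)=\sum_k\nu(x_k),$$
so $\nu(\mathsf I)=0$ and $\nu(\mathsf G)=2$. If $|x|$ counts the letters other than $\mathsf I$, then
$$|x|\le4^{i+1}\mu(x)\qquad\text{for }x\in\mathcal K_i.\tag{B1}$$

Given $x\in\mathcal K_i$, a *branch* $\omega$ chooses one of $\mathsf I,\mathsf G,x_k^+$ at every position $k$ whose letter has level exactly $i$. Let $x^\omega$ be the result of all these replacements. For such a position $k$, obtain $x^{\omega,k}$ from $x$ by making only the replacements before $k$ and putting $\mathsf J$ at $k$.

Call $k$ *essential* if $|\Phi(x^{\omega,k})|>\eta$. This depends only on the choices that $\omega$ makes before $k$. Let $e(\omega)$ be the number of essential positions at which $\omega$ chooses $\mathsf I$. Finally, let $|\xi|$ count the coordinates of $\xi$ that are nonzero modulo $2\pi$.

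### 3. Few Erased Letters Are Essential

Choose $\gamma$ so that, for all $m\le\gamma N/\log N$,
$$e^3+(D+1)^m\le2^{N/16}.\tag{B2}$$

**Lemma 2.** There is $\kappa=\mathcal O(\log N/N)$ such that, with probability at least $1-2^{-N}$,
$$e(\omega)\le\kappa\,(|x|+|\xi|)+28$$
simultaneously for all $\rho,P,m,\xi,i$, all $x\in\mathcal K_i$, and all branches $\omega$.

*Proof.* Fix all these data and a position $k$ of level $i$. For any operators $O$ and $\rho'$,
$$\operatorname{Tr}\big(O\,\mathcal J_k(\rho')\big)=\operatorname{Tr}\big(G_k\cdot\tfrac{-i}2[\rho',O]\big),\qquad \big\|\tfrac12[\rho',O]\big\|_1\le\|\rho'\|_1\|O\|.$$
Thus $\Gamma(x^{\omega,k})$ has the form $\operatorname{Tr}(G_kA)$, where $A$ is a function of the other generators and $\|A\|_1\le(1+3\Delta)^D\le e^3$.

Now split each active letter as $[c,0]+s\mathsf J$. This writes $\Gamma-\Phi$ as a sum of at most $(D+1)^m$ terms, each a composition of contractions. By Eq. (B2), $\Phi(x^{\omega,k})=\operatorname{Tr}(G_kA')$ with $\|A'\|_1\le2^{N/16}$. Lemma 1 shows that $k$ is essential with conditional probability at most $2^{-N/4}$, given all other generators.

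Next fix positions $E=\{k_1<\dots<k_r\}$ at which $\omega$ chooses $\mathsf I$. The configuration $x^{\omega,k_j}$ has $\mathsf I$ at $k_1,\dots,k_{j-1}$. Whether $k_j$ is essential therefore does not depend on $G_{k_1},\dots,G_{k_{j-1}}$. Conditioning on all generators except $G_{k_1}$ removes the first event at a factor $2^{-N/4}$. Repeating this gives
$$\mathbb P(\text{all positions in }E\text{ are essential})\le2^{-Nr/4}.\tag{B3}$$

There are at most $2^{5N}$ choices of $(\rho,P,m,i)$. For $|x|+|\xi|=v$, there are at most $N^{K_1v}$ choices of $(\xi\bmod 2\pi,x,\omega,E)$, with $K_1$ constant. Indeed, each of the $v$ nontrivial entries is specified by its position, its value, and a bounded number of further choices.

Set $\kappa=4(K_1\log_2N+1)/N$. If $r>\kappa v+28$, the right side of Eq. (B3) is at most $N^{-K_1v}2^{-v}2^{-7N}$. The union bound is at most $2^{-2N}\sum_{v\ge0}2^{-v}\le2^{-N}$. ∎

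The rest of the proof is deterministic and assumes this event. Fix $\rho,P,m,\xi$ and put $\zeta=\kappa|\xi|+28$. By Eq. (B1),
$$e(\omega)\le4^{i+1}\kappa\,\mu(x)+\zeta\qquad\text{for }x\in\mathcal K_i.\tag{B4}$$

### 4. Removing One Level at a Time

For $t\ge0$, define $\Psi_t(x)=\prod_k(1+t\,\nu(x_k))\ge1$. Set $t_i=160\kappa i$. Then $t_L=\mathcal O(\log^2N/N)\le1/8$. For $0\le\nu\le2$ and $t\le1/8$,
$$e^{64\kappa\nu}(1+t\nu)\le(1+128\kappa\nu)(1+t\nu)\le1+(t+160\kappa)\nu .$$
It follows that
$$e^{64\kappa\mu(x)}\,\Psi_{t_{i-1}}(x)\le\Psi_{t_i}(x).\tag{B5}$$

**Lemma 3.** Every $x\in\mathcal K_i$ satisfies $|\Phi(x)|\le M_i\Psi_{t_i}(x)$, where
$$M_1=e^{3\zeta}(1.1^{-m}+D\eta),\qquad M_i=e^{4^{2-i}\zeta}(M_{i-1}+D\eta)\quad(i\ge2).$$

*Proof.* Process the positions of level $i$ in increasing order. Expand the current letter $[c,s]$ with the following weights, where $\beta=\frac{1-c}2-s^2$.

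| Position | Weight of $\mathsf I$ | Weight of $\mathsf G$ | Weight of $[c,s]^+$ |
|---|---|---|---|
| not essential | $\frac{1+c}2$ | $\frac{1-c}2$ | $0$ |
| essential, $i=1$ | $\frac{1+c}2$ | $\frac{1-c}2$ | $s$ |
| essential, $i\ge2$ | $\frac12-\beta$ | $\beta$ | $\frac12$ |

The last two rows are exact identities between letters. The first row drops $s\mathsf J$, which changes $\Phi$ by at most $\eta$.

Let $\lambda(\omega)$ be the product of the weights along a branch. In each row, the absolute weights sum to at least one. So the total absolute weight at any intermediate depth is at most $\sum_\omega|\lambda(\omega)|$. Adding the errors over at most $D$ depths gives
$$|\Phi(x)|\le\sum_\omega|\lambda(\omega)|\,\big(|\Phi(x^\omega)|+D\eta\big).\tag{B6}$$

**Step 1: Level one.** Here $x^\omega$ is a basis configuration. If it contains $u(\omega)$ letters $\mathsf J$, then $|\Phi(x^\omega)|\le1.1^{u(\omega)-m}$. At an essential position,
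$$e^{-3}\,\tfrac{1+c}2+\tfrac{1-c}2+1.1\,|s|\le0.05+0.15+0.792<1 .$$
At other positions the weights are nonnegative and sum to one. Summing over the choices from the last position to the first gives
$$\sum_\omega|\lambda(\omega)|\,e^{-3e(\omega)}\,1.1^{u(\omega)}\le1 .$$
Eqs. (B4) and (B6) now yield $|\Phi(x)|\le M_1e^{48\kappa\mu(x)}$. Eq. (B5), with $t_0=0$, proves the claim.

**Step 2: Higher levels.** Let $i\ge2$, $t=t_{i-1}$ and $b=4^{2-i}\le1$. We claim that
$$\sum_\omega|\lambda(\omega)|\,e^{-b\,e(\omega)}\,\Psi_t(x^\omega)\le\Psi_t(x).\tag{B7}$$
Again it suffices to check one position, with the earlier choices fixed. If it is not essential, then
$$\tfrac{1+c}2+\tfrac{1-c}2(1+2t)=1+t(1-c)\le1+t\,\nu([c,s]).$$

If it is essential, the promoted letter has mass $8s^2$. Moreover $|\beta|\le\beta+2s^2$ and $\frac12-\beta\ge0.35$. Hence
$$\begin{aligned}(\tfrac12-\beta)e^{-b}+|\beta|(1+2t)+\tfrac12(1+8ts^2)&\le1+2t\beta+(2+8t)s^2-0.35(1-e^{-b})\\&\le1+t\,\nu([c,s]).\end{aligned}$$
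The last step uses $2\beta\le\nu([c,s])$ and
$$(2+8t)s^2\le\tfrac3{16}b\le0.35(1-e^{-b})\qquad(0\le b\le1).$$
This proves Eq. (B7).

Every $x^\omega$ lies in $\mathcal K_{i-1}$. The induction hypothesis and Eqs. (B4), (B6) and (B7) give
$$|\Phi(x)|\le(M_{i-1}+D\eta)\,e^{64\kappa\mu(x)+b\zeta}\,\Psi_{t_{i-1}}(x).$$
By Eq. (B5), this is at most $M_i\Psi_{t_i}(x)$. ∎

### 5. Proof of Theorem 1

Since $\sum_{i\ge2}4^{2-i}=4/3$, Lemma 3 gives
$$M_L\le e^{5\zeta}(1.1^{-m}+LD\eta)\le2e^{5\zeta}\,1.1^{-m},$$
where we used $m\le\gamma N/\log N$ and large $N$.

Now take any $\theta=\xi+\phi$. Express $\cos\phi_k$ as a convex combination of its neighboring multiples of $\Delta^2$ in $[0,1]$. Express $\sin\phi_k$ as a convex combination of its neighboring odd multiples of $\Delta$. Since $|\phi_k|\le\pi/4$, this writes $[\cos\phi_k,\sin\phi_k]$ exactly as a convex combination of active letters, each of mass at most $3\phi_k^2+9\Delta^2$.

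By multilinearity, the truncation error is an average of values $\Phi(x)$ with $x\in\mathcal K_L$. Because $|\phi_k|\le|\theta_k|$, these satisfy $\mu(x)\le3\|\theta\|_2^2+1$. Also $|\xi|\le2\|\theta\|_2^2$, since $\xi_k\ne0$ requires $|\theta_k|>\pi/4$.

Using $\Psi_t\le e^{t\mu}$, the error is at most
$$2e^{140}\,1.1^{-m}\exp\!\big(10\kappa\|\theta\|_2^2+t_L(3\|\theta\|_2^2+1)\big).$$
As $\ln1.1>1/11$ and $\kappa,t_L=\mathcal O(\log^2N/N)$, Eq. (3) follows. ∎

## Appendix C: Computational Complexity

### 1. Steering a Pauli String

Label unsigned non-identity strings by $\mathcal V=\mathbb F_2^{2N}\setminus\{0\}$, with the usual symplectic form, and put $q=4^N$. Let $g_k$ label $G_k$ at $\xi=0$. Conjugation by a $\pi/2$ rotation about $g$ permutes the labels by
$$\tau_g(v)=v+\langle v,g\rangle g .$$

**Lemma 4.** Fix a block of consecutive layers, with indices $j,\dots,j'$, containing at least $25N$ rotations. With probability at least $1-2^{-2N}$, for all $u,v\in\mathcal V$ there are bits $z_j,\dots,z_{j'}$ such that
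$$\tau_{g_j}^{z_j}\cdots\tau_{g_{j'}}^{z_{j'}}(v)=u .$$

*Proof.* For a layer of size $b$, let $\Pi=\prod_k\frac12(1+\tau_{g_k})$ act on $\mathbb R^{\mathcal V}$. The factors commute, so $\Pi$ is an orthogonal projection that fixes constant functions. Projections of different layers are independent.

The stochastic matrix $\mathbb E\Pi$ is invariant under the symplectic group. It is therefore a convex combination
$$\mathbb E\Pi=p_0I+p_1Y_1+p_2Y_2,$$
where $Y_1$ averages over anticommuting labels and $Y_2$ over distinct commuting labels.

Let $w$ have sum zero, and set $\hat w(v)=\sum_u(-1)^{\langle u,v\rangle}w(u)$. Parseval's identity gives $\|\hat w\|_2=2^N\|w\|_2$. Moreover,
$$Y_1w=-\frac{\hat w}q,\qquad Y_2w=\frac{\hat w/2-w}{q/2-2}.$$
Both vectors have norm at most $2^{1-N}\|w\|_2$.

The generators of a layer commute and are linearly independent. A product of their maps $\tau_{g_k}$ thus fixes $v$ exactly when every selected generator commutes with $v$. For a uniform selection and uniform $v\in\mathbb F_2^{2N}$, this has probability $(3/4)^b$. Excluding $v=0$ only lowers it, so $p_0\le(3/4)^b$. For $1\le b\le N/2$ and large $N$, we obtain
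$$\mathbb E\|\Pi w\|_2^2=\langle w,\mathbb E\Pi\,w\rangle\le\big((3/4)^b+2^{1-N}\big)\|w\|_2^2\le(4/5)^b\|w\|_2^2 .$$

Let $\Xi$ be the ordered product of the block's projections, and let $\Xi_0$ be the matrix with all entries $1/(q-1)$. In Frobenius norm,
$$\mathbb E\|\Xi-\Xi_0\|_F^2\le q\,(4/5)^{25N}\le q\,2^{-8N}.$$
If some $u$ cannot be reached from some $v$, then $\Xi$ has a zero entry and $\|\Xi-\Xi_0\|_F^2\ge q^{-2}$. By Markov's inequality, this has probability at most $q^32^{-8N}=2^{-2N}$. ∎

### 2. Proof of Theorem 2

Divide the circuit into groups. Each group consists of a shortest block of layers with at least $25N$ rotations, followed by one spare layer. A block has at most $25.5N$ rotations and a group has at most $26N$. Lemma 4 holds for all complete blocks with probability at least $1-D2^{-2N}\ge1-2^{-N}$.

Let $k_t$ be the first index of the $t$-th spare layer. Take $\xi=\frac\pi2z$, with the bit string $z$ supported on the first $T+1$ blocks. Eq. (1), applied at the origin to initial segments of the circuit, shows that the generator $G_k$ at $\xi$ has label
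$$\tau_{g_1}^{z_1}\cdots\tau_{g_{k-1}}^{z_{k-1}}(g_k).$$
Similarly, $U(\xi)^\dagger PU(\xi)$ has label $\tau_{g_1}^{z_1}\cdots\tau_{g_D}^{z_D}(p)$, where $p$ labels $U(0)^\dagger PU(0)$.

Choose $z$ block by block. Earlier blocks contribute a fixed permutation of $\mathcal V$. By Lemma 4, the bits of block $t\le T$ can therefore be chosen so that $G_{k_t}=\pm B_t$. The bits of block $T+1$ can be chosen so that $U(\xi)^\dagger PU(\xi)=\pm B_0$. Eq. (1) gives the claimed identity. Finally,
$$\|\theta\|_2^2\le25.5N(T+1)\tfrac{\pi^2}4+T\pi^2\le64N(T+1).\qquad∎$$

### 3. Proof of Corollary 2

**(i)** For $u,v\in\{0,1\}^n$, first rotate about $X_j$ by $\pi u_j$ for each $j\le n$. Then, for each $j$, rotate about both $X_N$ and $-X_NZ_j$ by $\pi v_j/2$. Qubit $N$ is turned by the total angle $\pi\,u\cdot v$, so $\langle Z_N\rangle=(-1)^{u\cdot v}$.

Split these gates into $T=8n$ rotations with angles in $\{0,\pi/4\}$. Since $64N(T+1)\le600Nn\le R^2\le D$, Theorem 2 embeds all of these circuits in one cell, within radius $R$.

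Each coordinate of the embedded point depends on $u$ alone or on $v$ alone. A sum of $r$ product functions therefore gives a $2^n\times2^n$ matrix of rank at most $r$. All singular values of $(-1)^{u\cdot v}$ equal $2^{n/2}$. By the Eckart–Young theorem, the squared Frobenius error is at least $(2^n-r)2^n$. Entrywise error $1/2$ makes it at most $4^n/4$, so $r\ge\frac342^n$.

**(ii)** Take a Clifford+$T$ circuit for a $\mathsf{BQP}$ language, loading its input by $X$-rotations of angle $0$ or $\pi$. Its output expectation is at least $1/3$ or at most $-1/3$, according to the answer. Choose $N$ polynomial in the input length, so that the circuit has at most $N^\alpha/100$ rotations and at most $N$ qubits.

The strings $B_t$ in Eq. (4) do not depend on the input. The embedding from Theorem 2 can thus be supplied as advice, and an approximation within $1/4$ decides the language.

**(iii)** For every $s$, there is a universal Boolean circuit of size $\mathcal O(s\log s)$ that evaluates any circuit of size $s$ from an efficiently computable program string [17]. Implement it reversibly. Load the program by $X$-rotations and prepare its $s$ input bits in uniform superposition.

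This uses $\mathcal O(s\log s)$ qubits and rotations, with axes independent of the program. The output expectation is $1-2^{1-s}n_{\rm sat}$, where $n_{\rm sat}$ counts satisfying assignments.

Choose $N^\alpha=\Theta(s\log s)$ with a large enough constant, and supply the embedding as advice. Error $2^{-N^\alpha}<2^{-s}$ then decides satisfiability with circuits of size $2^{N^{\alpha'}}+\operatorname{poly}(N)=2^{o(s)}$. By the sparsification lemma [7], 3-SAT would have circuits of size subexponential in the number of variables. The non-uniform Exponential Time Hypothesis says that it does not. ∎

## Appendix D: The Encoded Landscape

We prove Theorem 3. Take $m=\lfloor\gamma N/\log N\rfloor$. On $\Omega$ we have $\xi=0$. For small enough $\gamma'$, Theorem 1 bounds the truncation error by $e^{-m/20}$ on $\Omega$, even if the radius in its definition is increased by one. By Eq. (B2), the surrogate has at most $2^{N/16}$ paths. It remains to determine which contribute.

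Every generator has the form $W_1^\dagger(\cdot)W_1$, with the inner string determined by the other Cliffords. The same holds for the back-propagated observable, both without an encoder and, by property 1, with the LCE. Conditioning on the other Cliffords thus fixes which paths survive. Each survivor ends in the conjugate by $W_1$ of a fixed non-identity string.

**(i)** Each end string is uniform, so it has nonzero expectation in $|0\rangle$ with probability at most $2^{-N}$. Except with probability $2^{N/16-N}$, the surrogate vanishes throughout the cell.

**(ii)** The path $\{k\}$ ends in $iG_kP_0$, which has expectation $\varsigma=\pm1$ in $Q|0\rangle$. Its contribution is $\varsigma\sin\theta_k\prod_{j\in\mathcal F}\cos\theta_j$, where
$$\mathcal F=\{j>k:\ G_j\text{ anticommutes with }P_0\}\ \cup\ \{j<k:\ G_j\text{ anticommutes with }G_kP_0\}.$$

Consider another path $\Sigma$. It has the same end string, up to sign, only if the product of the $G_j$ over the nonempty set $\Sigma\triangle\{k\}$ is proportional to the identity. By Lemma 1, this has probability at most $2^{-3N/2}$.

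If $\Sigma$ survives and has a different end string, condition additionally on $iG_kP_0$. This fixes $Q$, by property 2. The end string of $\Sigma$ is then uniform over at least $4^N/2-2$ unsigned strings. At most $2^N$ of them have nonzero expectation in the stabilizer state $Q|0\rangle$. So $\Sigma$ contributes with conditional probability at most $2^{2-N}$.

Including the event of Theorem 1, the total failure probability for (i) and (ii) is at most
$$2^{-N}+2^{N/16}\big(2^{-N}+2^{-3N/2}+2^{2-N}\big)\le2^{-N/2}.$$

Finally, fix $\theta\in\Omega$ and vary one coordinate $\theta_j$ over $[-\pi/4,\pi/4]$. This increases the norm by less than one. The error lies in the three-dimensional space spanned by $1,\cos\theta_j,\sin\theta_j$, so its derivative is bounded by an absolute constant times its supremum on that interval. Decreasing $\gamma'$ if necessary gives all the stated bounds. ∎
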